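# CONVERGENCE ORDER OF A SEMI-SMOOTH NEWTON METHOD FOR THE OPTIMAL CONTROL OF THE STATIONARY NAVIER-STOKES EQUATIONS WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-smooth Newton method of de los Reyes and Tröltzsch for Navier-Stokes control with mixed constraints, without smallness assumptions on the data or the adjoint state. At a nondegenerate stationary point, the method has q-order $1+\theta$, $0<\theta\le1$, in the $H^1$-norm of state and adjoint if the sets where the switching functions are small satisfy an explicit growth condition on balls. The condition is also necessary if the switching functions are continuous, do not vanish on the boundary, and have no common zero within a component. For smooth data, with separated bounds and boundary values strictly between them, we prove that for generic desired states the convergence is locally q-quadratic at every stationary point, at any Reynolds number. If in addition the bounds are finite and the Lavrentiev parameter is small, a safeguarded version converges to a stationary point from every feasible starting point.

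**Key words.** Optimal control, Navier-Stokes equations, mixed control-state constraints, semi-smooth Newton methods, quadratic convergence, generic properties.

**AMS subject classifications.** 49M15, 49K20, 76D05, 65J15.

## 1. Introduction.

This paper is concerned with the speed of Newton's method for the problem

$$
\begin{cases}
\min\ J(y,u)=\frac12\int_\Omega|y-z_d|^2\,dx+\frac\alpha2\int_\Omega|u|^2\,dx\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=u,\quad \operatorname{div}y=0,\quad y|_\Gamma=g,\\
a\le\varepsilon u+y\le b\ \text{ a.e.},
\end{cases}\tag{1.1}
$$

with $\nu,\alpha,\varepsilon>0$. For small $\varepsilon$, the last line is the Lavrentiev regularization of a state constraint.

De los Reyes and Tröltzsch proposed a semi-smooth Newton method for (1.1). Their convergence theorem [8, Theorem 5.5] gives local superlinear convergence under three hypotheses: small data, a strong second order condition, and a bound on the adjoint state. That bound can hold only if $\varepsilon(\alpha+\varepsilon^2)>\alpha$, which excludes small $\varepsilon$.

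Superlinear convergence is known for many related problems. We refer to [13] for the primal-dual active set strategy, to [7] for penalized state constraints in flow control, to [14] for Lavrentiev-regularized nonlinear elliptic problems, and to [5] for an abstract result under a no-gap second order condition and strict complementarity.

Less is known about the order. Ulbrich [20] obtained orders above one from a bound on the measure of the sets where strict complementarity almost fails. For control constraints, the order $3/2$ is reached under regularity assumptions on the active set; see [15, Remark 3.4] and [22, Remark 5.14]. D. and G. Wachsmuth [23] prove differentiability of the signum function between suitable function spaces and deduce superlinear convergence for bang-bang problems. Quadratic convergence is available for the SQP method [6], whose steps are inequality constrained problems. We are not aware of a condition that is both necessary and sufficient for a given order of the semi-smooth Newton method in function space.

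Our contribution consists of three results. The first two concern the unmodified algorithm of [8] and hold for all $\nu,\alpha,\varepsilon>0$.

* At a nondegenerate stationary point, the order $1+\theta$ in the energy norm follows from a growth condition $(C_\theta)$ on the switching functions. For continuous switching functions with separated interior zeros, it is equivalent to this condition (Theorem 4.3). The quadratic case $\theta=1$ is included.
* For smooth data with $a<b$ in $\bar\Omega$ and $a<g<b$ on $\Gamma$, and for all $z_d$ outside a meager Gaussian null set, the method converges locally q-quadratically at every stationary point (Theorem 5.2). No hypothesis on the solution remains.
* If moreover the bounds are finite and $\varepsilon$ is small, the good desired states form an open set. For these, a safeguard removes the need for a good initial guess (Theorem 6.3).

The proofs borrow several ideas. The truncation method and the use of ball conditions in trace inequalities are due to Maz'ya and Adams [1, 17]. Generic nondegeneracy goes back to Smale [18] and, for the Navier-Stokes equations, to Foias and Temam [12]; our mapping is only Lipschitz, and we must also control the switching sets. Unique continuation is used to compensate for a singular linearization in [4, 21].

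Section 2 fixes the setting. In Section 3 we state the algorithm and derive its error equation. The order of convergence is characterized in Section 4. Section 5 treats generic desired states, and Section 6 global convergence.

## 2. Problem statement and optimality system.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain with boundary $\Gamma$. Bold letters denote spaces of vector fields, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$. Let $z_d\in\mathbf L^2(\Omega)$, and let $g\in\mathbf H^{1/2}(\Gamma)$ have zero total flux. We assume $a\le b$, where each $a_i$ is in $L^2(\Omega)$ or identically $-\infty$, and each $b_i$ is in $L^2(\Omega)$ or identically $+\infty$. We write $P$ for the pointwise projection onto $[a,b]$ and $Q=I-P$.

Set $V=\{w\in\mathbf H^1_0(\Omega):\operatorname{div}w=0\}$, with $\|w\|_V=\|\nabla w\|$. Let $\hat y$ be the Stokes flow with zero force and boundary values $g$, and put
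$$X=V\times V,\qquad X_g=(\hat y+V)\times V.$$
The form $c(u,w,\phi)=((u\cdot\nabla)w,\phi)$ is bounded by $\|u\|_{L^4}\|\nabla w\|\|\phi\|_{L^4}$. It is skew in its last two arguments if $\operatorname{div}u=0$ and one of the three fields vanishes on $\Gamma$. Define operators from $V$ to $V'$ by
$$
\begin{aligned}
\langle A_yw,\phi\rangle&=\nu(\nabla w,\nabla\phi)+c(y,w,\phi)+c(w,y,\phi),\\
\langle\mathcal H_\lambda w,\phi\rangle&=c(w,\phi,\lambda)+c(\phi,w,\lambda).
\end{aligned}
$$
Since $V$ embeds compactly in $\mathbf L^4(\Omega)$, the terms containing $c$ are compact operators. In particular $A_y$ is Fredholm of index zero. We do not assume that it is invertible.

The optimality system of [8, Theorem 3.2] reads
$$
\begin{gathered}
\nu(\nabla y,\nabla\phi)+c(y,y,\phi)=(u,\phi)\quad\text{for all }\phi\in V,\\
A_y^*\lambda=z_d-y-\mu,\qquad \lambda-\alpha u=\varepsilon\mu,
\end{gathered}\tag{2.1}
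$$
together with the complementarity condition $v=P(v+\frac{\varepsilon^2}{\alpha}\mu)$ for $v=\varepsilon u+y$. For $\xi=(y,\lambda)$ we always write
$$\psi=y+\frac\varepsilon\alpha\lambda .$$
By (2.1), $\psi=v+\frac{\varepsilon^2}\alpha\mu$, so complementarity means $\mu=\frac\alpha{\varepsilon^2}Q\psi$. The system is therefore equivalent to $F(\xi)=0$, where $F=(F_1,F_2):X_g\to X'$ is given by
$$
\begin{aligned}
\langle F_1(\xi),\phi\rangle&=\nu(\nabla y,\nabla\phi)+c(y,y,\phi)-\tfrac1\alpha(\lambda,\phi)+\tfrac1\varepsilon(Q\psi,\phi),\\
F_2(\xi)&=A_y^*\lambda+y-z_d+\tfrac\alpha{\varepsilon^2}Q\psi .
\end{aligned}
$$
A zero $\xi^*$ of $F$ is a *stationary point*. Its *switching functions* are
$$\sigma=\psi_i^*-b_i\qquad\text{and}\qquad\sigma=a_i-\psi_i^*,$$
one for each finite bound.

The following assumption is in force only where it is stated.

**Assumption 2.1.** *$\Gamma$ is of class $C^2$. For a fixed $p\in(6,\infty)$, we have $g\in\mathbf W^{2-1/p,p}(\Gamma)$ and $z_d\in\mathbf L^p(\Omega)$, and the finite bounds belong to $W^{2,p}(\Omega)$. Componentwise, $a<b$ in $\bar\Omega$ and $a<g<b$ on $\Gamma$.*

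In this case we set $W=V\cap\mathbf W^{2,p}(\Omega)$ and $\mathcal C=\mathbf C^1(\bar\Omega)$. Define $T:V'\to V$ by $\nu(\nabla Tf,\nabla\phi)=\langle f,\phi\rangle$. By the $L^s$ theory of the Stokes system [19, Chapter I], $\hat y\in\mathbf W^{2,p}$ and $T$ maps $\mathbf L^s$ boundedly into $\mathbf W^{2,s}$ for $3/2\le s\le p$. Hence $T:\mathbf L^p\to\mathcal C$ is compact.

Applying this with $s=3/2,2,6,p$ in turn shows that stationary points lie in $\mathbf W^{2,p}\times\mathbf W^{2,p}$, with a bound in terms of their $H^1$-norm and $\|z_d\|_{L^p}$. The same argument applies to the linearized and adjoint systems below. The switching functions then belong to $C^1(\bar\Omega)$ and are negative on $\Gamma$.

Let $\omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<\delta\}$. We need a unique continuation property of the type studied in [10, 16]. For our coefficients, the usual passage to the vorticity reduces it to a classical theorem.

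**Lemma 2.2.** *Let Assumption 2.1 hold and let $y\in\hat y+W$. If $\eta\in V$ satisfies $(A_y^*+\frac1\varepsilon)\eta=0$, and $\operatorname{curl}\eta=0$ in some $\omega_\delta$, then $\eta=0$.*

*Proof.* Extend $\eta$ by zero. In a ball of radius $\delta$ centered on $\Gamma$, the extension is an $H^1$ field with zero divergence and curl, so it is harmonic. It vanishes outside $\bar\Omega$, hence in the whole ball.

In $\Omega$ we have $\eta\in W$ and
$$-\nu\Delta\eta-(y\cdot\nabla)\eta+\sum_l\eta_l\nabla y_l+\tfrac1\varepsilon\eta+\nabla\pi=0 .$$
Put $\varpi=\operatorname{curl}\eta$. When we take the curl of this equation, the second derivatives of $y$ cancel. Since $y\in\mathcal C$, we get $|\Delta\varpi|\le C(|\nabla\varpi|+|\nabla\eta|)$. Also $|\Delta\eta|\le C|\nabla\varpi|$, because $\operatorname{div}\eta=0$.

Thus $U=(\eta,\varpi)$ is in $H^2_{\rm loc}$ and satisfies $|\Delta U|\le C|\nabla U|$. A vector-valued solution of this inequality that vanishes on a nonempty open subset of a connected domain vanishes identically [2]. ∎

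## 3. Semi-smooth Newton method.

Functions $\chi\in L^\infty(\Omega;[0,1]^d)$ act on vector fields componentwise. Define $L(\xi,\chi):X\to X'$ by
$$
\begin{gathered}
L(\xi,\chi)(w,\eta)=\big(A_yw-h,\ A_y^*\eta+\mathcal H_\lambda w+w+m\big),\\
m=\tfrac\alpha{\varepsilon^2}\chi\big(w+\tfrac\varepsilon\alpha\eta\big),\qquad h=\tfrac1\alpha(\eta-\varepsilon m).
\end{gathered}\tag{3.1}
$$
This is a Fredholm operator of index zero, and it does not depend on $z_d$. Let $\chi(\xi)_i$ be the indicator function of $\{\psi_i>b_i\}\cup\{\psi_i<a_i\}$.

**Algorithm 3.1.**

1. *Choose $\xi^0\in X_g$.*
2. *For $n=0,1,\dots$, put $\chi^n=\chi(\xi^n)$, solve*
$$L(\xi^n,\chi^n)(\xi^{n+1}-\xi^n)=-F(\xi^n),$$
*and set*
$$\mu^{n+1}=\tfrac\alpha{\varepsilon^2}\big(Q\psi^n+\chi^n(\psi^{n+1}-\psi^n)\big),\qquad u^{n+1}=\tfrac1\alpha(\lambda^{n+1}-\varepsilon\mu^{n+1}).$$

On the active sets, $\varepsilon u_i^{n+1}+y_i^{n+1}$ equals the corresponding bound. Elsewhere $u_i^{n+1}=\lambda_i^{n+1}/\alpha$. This is Algorithm 5.2 of [8], started with $u^0=\lambda^0/\alpha$. We denote by $\xi^+,u^+,\mu^+$ the result of one step from $\xi$.

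**Definition 3.2.** *A stationary point $\xi^*$ is nondegenerate if $L(\xi^*,\chi)$ is injective for every $\chi\in L^\infty(\Omega;[0,1]^d)$ with*
$$\chi_i=1\ \text{ on }\{\mu_i^*\ne0\},\qquad\chi_i=0\ \text{ on }\{a_i<\psi_i^*<b_i\}.\tag{3.2}$$

If the switching functions vanish only on null sets, this says just that the Newton system at $\xi^*$ is uniquely solvable. Saddle points are allowed.

**Lemma 3.3.** *Let $\xi^*$ be a stationary point such that*
$$\|w\|^2+\alpha\|h\|^2+2c(w,w,\lambda^*)>0\tag{3.3}$$
*for all nonzero $(w,h)\in V\times\mathbf L^2(\Omega)$ with $A_{y^*}w=h$ and $\varepsilon h_i+w_i=0$ on $\{\mu_i^*\neq0\}$, $i=1,\dots,d$. Suppose that $A_{y^*}+\frac1\varepsilon$ is injective or that Assumption 2.1 holds. Then $\xi^*$ is nondegenerate.*

*Proof.* Let $\chi$ satisfy (3.2) and let $L(\xi^*,\chi)(w,\eta)=0$. Take $m,h$ from (3.1) and put $e=w+\frac\varepsilon\alpha\eta$. Then $\varepsilon h+w=(1-\chi)e$, so $(w,h)$ satisfies the linear constraints of the lemma. Testing the second equation with $w$ and using $\eta=\alpha h+\varepsilon m$ gives
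$$\|w\|^2+\alpha\|h\|^2+2c(w,w,\lambda^*)=-\tfrac\alpha{\varepsilon^2}(\chi e,(1-\chi)e)\le0 .$$
Hence $w=h=0$, $\eta=\varepsilon m$ and $(A^*_{y^*}+\frac1\varepsilon)\eta=0$. In the first case $\eta=0$ by the Fredholm alternative. In the second case $\chi$, and with it $\eta$, vanishes near $\Gamma$, and Lemma 2.2 applies. ∎

The small data hypothesis of [8] makes $A_{y^*}$ coercive, and the condition $(\overline{SSC})$ of [8] then implies (3.3). The next theorem therefore gives the conclusion of [8, Theorem 5.5] without the bound on $\lambda^*$. Its proof follows the standard pattern of [13, 20].

**Theorem 3.4.** *Let $\xi^*$ be nondegenerate. For $\xi$ near $\xi^*$ in $X_g$, the operators $L(\xi,\chi(\xi))$ have uniformly bounded inverses, and*
$$\|\xi^+-\xi^*\|_X+\|u^+-u^*\|+\|\mu^+-\mu^*\|\le C\|\xi-\xi^*\|_X^2+o(\|\psi-\psi^*\|_{L^4}).$$
*In particular, Algorithm 3.1 converges locally superlinearly.*

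*Proof.* Suppose uniform invertibility fails along a sequence $\xi_n\to\xi^*$. For a subsequence, $\psi_n\to\psi^*$ a.e. and $\chi(\xi_n)\to\chi$ weakly* in $\mathbf L^\infty$. Then $\chi$ satisfies (3.2). Since $V\subset\mathbf L^2$ is compact, multiplication by $\chi(\xi_n)$ converges in the norm of $\mathcal L(V,V')$. So $L(\xi_n,\chi(\xi_n))$ converges in norm to the invertible operator $L(\xi^*,\chi)$, a contradiction.

Write $(\delta_y,\delta_\lambda)=\xi-\xi^*$, $e=\psi-\psi^*$ and $R=Q\psi^*-Q\psi+\chi(\xi)e$. Apart from $Q$, the mapping $F$ is quadratic. Therefore
$$
L(\xi,\chi(\xi))(\xi^+-\xi^*)=\Big(c(\delta_y,\delta_y,\cdot)+\tfrac1\varepsilon R,\ \ \mathcal H_{\delta_\lambda}\delta_y+\tfrac\alpha{\varepsilon^2}R\Big).\tag{3.4}
$$
For a switching function $\sigma$ of component $i$, let $\sigma^e=\sigma\pm e_i$ be the same expression with $\psi$ in place of $\psi^*$. Put $R_\sigma=|\sigma|$ where exactly one of $\sigma,\sigma^e$ is positive, and $R_\sigma=0$ elsewhere. From $(Q\psi)_i=\max(0,\psi_i-b_i)-\max(0,a_i-\psi_i)$ we obtain
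$$R_i=R_{\psi_i^*-b_i}-R_{a_i-\psi_i^*},\qquad0\le R_\sigma\le|\sigma|\,1_{\{0<|\sigma|\le|e_i|\}},\tag{3.5}$$
where terms with infinite bounds are omitted.

For every $t>0$, the set in (3.5) has measure at most $|\{0<|\sigma|\le t\}|+t^{-2}\|e\|^2$. Its measure thus tends to zero with $\|e\|$, and Hölder's inequality gives $\|R\|=o(\|e\|_{L^4})$. The estimate follows from (3.4) and the identity $\mu^+-\mu^*=\frac\alpha{\varepsilon^2}(\chi(\xi)(\psi^+-\psi^*)-R)$. ∎

## 4. Order of convergence.

Let $0<\theta\le1$. We say that the method has *order $1+\theta$* at a nondegenerate point $\xi^*$ if
$$\|\xi^+-\xi^*\|_X\le C\|\xi-\xi^*\|_X^{1+\theta}\quad\text{for all }\xi\text{ near }\xi^*\text{ in }X_g.\tag{4.1}$$
By (3.4), this depends on the norm of $R$ in $V'$, which can be much smaller than its norm in $\mathbf L^2$.

Let $D=\operatorname{diam}\Omega$. For $0<r\le D$ put
$$\kappa(r)=r\quad(d=3),\qquad\kappa(r)=\frac1{\log(2D/r)}\quad(d=2).$$
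Up to constants, this is the capacity of a ball of radius $r$. For a measurable function $\sigma$ let $S_t=\{x\in\Omega:0<|\sigma(x)|\le t\}$. The relevant condition is that, for some $M$,
$$
|S_t\cap B_r(x)|\le M\,t^\theta\,\kappa(r)^{1+\theta/2}\quad\text{for all }t>0,\ x\in\Omega,\ 0<r\le D.\tag{$C_\theta$}
$$
Since $r^d\le C\kappa(r)^{3/2}$, only small $t$ matter. The zero set of $\sigma$ is not part of $S_t$, so strict complementarity is not required.

**Lemma 4.1.** *If $\sigma$ satisfies $(C_\theta)$, then for all $e,\phi\in H_0^1(\Omega)$,*
$$\int_{\{|\sigma|\le|e|\}}|\sigma||\phi|\,dx\le C\|\nabla e\|^{1+\theta}\|\nabla\phi\| .$$

*Proof.* Put $q=2+\theta$ and, for measurable $E\subset\Omega$,
$$\gamma(E)=\sup_{t>0}\big(t^{-\theta}|S_t\cap E|\big)^{2/q}.$$
This set function is finite, monotone, subadditive, and continuous along increasing unions.

*Step 1.* We show that, for $f\in H^1_0(\Omega)$ and $s>0$,
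$$\gamma(\{|f|\ge s\})\le Cs^{-2}\|\nabla f\|^2.\tag{4.2}$$
Fix $t$, and let $\rho=t^{-\theta}1_{S_t\cap\{|f|\ge s\}}$ and $m=\int\rho\,dx$. By the layer cake formula, $(C_\theta)$ and $q>2$, we have for all $x\in\Omega$
$$\int_\Omega\frac{\rho(x')\,dx'}{\kappa(|x-x'|)}\le\int_0^\infty\min\{m,M\tau^{-q/2}\}\,d\tau=Cm^{1-2/q}.$$
By the maximum principle, the Dirichlet Green function of $-\Delta$ in $\Omega$ is at most $C/\kappa(|x-x'|)$. Hence $\|\rho\|^2_{H^{-1}}\le Cm^{2-2/q}$, and
$$sm\le\int_\Omega|f|\rho\,dx\le C\|\nabla f\|\,m^{1-1/q}.$$
Solving for $m$ and taking the supremum over $t$ proves (4.2).

*Step 2.* Apply (4.2) with $s=2^{j-1}$ to the truncations $\min\{\max(|f|-2^{j-1},0),2^{j-1}\}$, $j\in\mathbb Z$. Their gradients live on disjoint sets, so
$$\sum_j4^j\gamma(\{|f|\ge2^j\})\le C\|\nabla f\|^2 .$$
For $k\in\mathbb Z$ define the number $f_k=\inf\{s\ge0:\gamma(\{|f|>s\})\le2^k\}$. The infimum is attained, by continuity along increasing unions. Since $s<f_k$ implies $2^k<\gamma(\{|f|>s\})$,
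$$
\sum_k2^kf_k^2=\int_0^\infty2s\sum_{k:\,f_k>s}2^k\,ds\le4\int_0^\infty s\,\gamma(\{|f|>s\})\,ds\le C\|\nabla f\|^2.\tag{4.3}
$$

*Step 3.* Form these numbers for $e$ and $\phi$, and let $E_k=\{|e|>e_k\}\cup\{|\phi|>\phi_k\}$. The sets $E_k$ increase, and $\gamma(E_k)\le2^{k+1}$. Their intersection therefore meets $\{\sigma\ne0\}$ in a null set. For large $k$ we have $e_k=0$, so $E_k\supset\{e\ne0\}$. It thus suffices to integrate over the sets $E_{k+1}\setminus E_k$.

On such a set, $|e|\le e_k$ and $|\phi|\le\phi_k$. With $S_0=\emptyset$, the integral is at most
$$
\sum_ke_k\phi_k\,|S_{e_k}\cap E_{k+1}|\le\sum_ke_k^{1+\theta}\phi_k\,2^{(k+2)q/2}=2^q\sum_k(2^{k/2}e_k)^{1+\theta}(2^{k/2}\phi_k).
$$
By (4.3), $\sup_k2^{k/2}e_k\le C\|\nabla e\|$. The Cauchy-Schwarz inequality and (4.3) finish the proof. ∎

For the converse we need solenoidal fields whose energy is the capacity of a ball. For small $r$ define $r'$ by $\kappa(r')=2\kappa(r)$. Thus $r'=2r$ if $d=3$, and $r'=\sqrt{2Dr}$ if $d=2$. Let $\mathbf e_i$ be the $i$-th unit vector.

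**Lemma 4.2.** *There is a constant $C_0$ with the following property. If $\bar B_{r'}(x_0)\subset\Omega$ and $1\le i\le d$, there exists $w\in V$, supported in $\bar B_{r'}(x_0)$, such that*
$$w=\mathbf e_i\ \text{ on }B_r(x_0),\qquad|w|\le C_0,\qquad\|w\|_V^2\le C_0\kappa(r).$$

*Proof.* Let $x_0=0$. Fix a smooth function $\vartheta$ with $\vartheta=0$ on $(-\infty,\frac12]$ and $\vartheta=1$ on $[1,\infty)$. The cutoff $\rho(x)=\vartheta(\kappa(r)/\kappa(|x|))$ equals $1$ on $B_r$ and $0$ outside $B_{r'}$. In between, $|\nabla^k\rho|\le C\kappa(r)|x|^{2-d-k}$ for $k=1,2$.

Choose $j\ne i$ and set
$$w=\partial_j(x_j\rho)\,\mathbf e_i-\partial_i(x_j\rho)\,\mathbf e_j .$$
This field is solenoidal, uniformly bounded, and equal to $\mathbf e_i$ on $B_r$. On the annulus, $|\nabla w|\le C\kappa(r)|x|^{1-d}$. Hence $\|w\|_V^2\le C\kappa(r)^2\int_r^{r'}s^{1-d}\,ds\le C\kappa(r)$. ∎

**Theorem 4.3.** *Let $\nu,\alpha,\varepsilon>0$ be arbitrary, let $\xi^*$ be a nondegenerate stationary point, and let $0<\theta\le1$.*

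(i) *If all switching functions satisfy $(C_\theta)$, then Algorithm 3.1 has order $1+\theta$ at $\xi^*$.*

(ii) *Suppose that the switching functions are continuous on $\bar\Omega$, that none has a zero on $\Gamma$, and that two belonging to the same component have no common zero. If Algorithm 3.1 has order $1+\theta$ at $\xi^*$, then all switching functions satisfy $(C_\theta)$.*

*In particular, under Assumption 2.1, order $1+\theta$ holds if and only if all switching functions satisfy $(C_\theta)$.*

*Proof.* (i) We have $e=\psi-\psi^*\in V$. By (3.5) and Lemma 4.1, $\|R\|_{V'}\le C\|e\|_V^{1+\theta}$. Insert this into (3.4) and use the uniform invertibility from Theorem 3.4.

(ii) Let $\sigma$ belong to component $i$, and let $\tilde\sigma$ be the other switching function of this component, if there is one. Write $r''=(r')'$. By compactness there are $t_0,r_0>0$ such that, whenever $|\sigma(x_0)|\le t_0$,
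$$\bar B_{r_0''}(x_0)\subset\Omega\qquad\text{and}\qquad|\tilde\sigma|>2C_0t_0\ \text{ on this ball}.$$
Fix such an $x_0$, and let $t\le t_0$ and $r\le r_0$. Let $w$ and $\phi$ be the fields of Lemma 4.2 for the radii $r$ and $r'$, respectively. Consider the two points
$$\xi=\big(y^*,\ \lambda^*\pm\tfrac{2\alpha t}\varepsilon w\big).$$
For them $e=\pm2tw$ and $\|\xi-\xi^*\|_X\le Ct\kappa(r)^{1/2}$. After decreasing $t_0$, estimate (4.1) applies to both.

Since $\delta_y=0$, the quadratic terms in (3.4) vanish. The operators $L(\xi,\chi(\xi))$ are uniformly bounded, so
$$\|R\|_{V'}\le C\|\xi^+-\xi^*\|_X\le C\big(t\kappa(r)^{1/2}\big)^{1+\theta}.$$
By (3.5), $R$ vanishes outside $\bar B_{r'}(x_0)$, and $R_{\tilde\sigma}=0$. Since $\phi=\mathbf e_i$ on $B_{r'}(x_0)$,
$$\int_\Omega R_\sigma\,dx=|(R,\phi)|\le Ct^{1+\theta}\kappa(r)^{1+\theta/2}.$$
On $B_r(x_0)$, the two choices of $\xi$ give $\sigma^e=\sigma+2t$ and $\sigma^e=\sigma-2t$. At each point of $S_t\cap B_r(x_0)$, one of them has $R_\sigma=|\sigma|$. Adding the two estimates and using $|\sigma|>t/2$ on $S_t\setminus S_{t/2}$, we obtain
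$$|(S_t\setminus S_{t/2})\cap B_r(x_0)|\le Ct^\theta\kappa(r)^{1+\theta/2}.$$
Summation over $t,t/2,t/4,\dots$ gives the bound in $(C_\theta)$ for $t\le t_0$, $r\le r_0$ and centers $x_0\in S_{t_0}$.

A ball of radius $r\le r_0/2$ that meets $S_t$ lies in a ball of radius $2r$ with such a center, and $\kappa(2r)\le C\kappa(r)$. For larger radii, cover $\Omega$ by finitely many balls of radius $r_0/2$. For $t>t_0$ the bound is trivial. ∎

Theorem 3.4 shows that the controls and multipliers inherit the order as an r-order in $\mathbf L^2$. Part (ii) concerns the uniform estimate (4.1); an individual sequence of iterates may converge faster.

Under Assumption 2.1 we call a stationary point *transversal* if no switching function has a *critical zero*, that is, a point where $\sigma=0$ and $\nabla\sigma=0$. The zero sets are then null sets.

**Corollary 4.4.** *Let Assumption 2.1 hold and let $\xi^*$ be nondegenerate. If $\xi^*$ is transversal, the method has order $2$ at $\xi^*$. The converse holds if the switching functions are locally $C^{1,1}$ and vanish only on null sets.*

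*Proof.* In the transversal case, cover the compact zero set of $\sigma$ by finitely many open cubes, in each of which one partial derivative of $\sigma$ is bounded away from zero. For small $t$ these cubes cover $S_t$. Fubini's theorem gives $|S_t\cap B_r(x)|\le Ctr^{d-1}\le Ct\kappa(r)^{3/2}$, which is $(C_1)$.

Conversely, at a critical zero $x_0$ we have $|\sigma|\le Cr^2$ on $B_r(x_0)$ for small $r$. Then $(C_1)$ would give $r^d\le Cr^2\kappa(r)^{3/2}$, which fails as $r\to0$. ∎

**Remark 4.5.** A measure condition $|S_t|\le Ct^\beta$, as in [20], implies $|S_t\cap B_r|\le Ct^\theta r^{d(1-\theta/\beta)}$ for $\theta\le\beta$. For $d=3$ this yields $(C_\theta)$ with
$$\theta=\min\Big\{1,\frac{4\beta}{6+\beta}\Big\}.$$
No larger $\theta\le1$ is possible in general. Take $g=0$, $z_d=0$ and $b_1=|x-x_0|^{3/\beta}$ with $x_0\in\Omega$, and let all other bounds be infinite. Then $\xi^*=0$ is nondegenerate by Lemma 3.3, and Theorem 4.3(ii) applies. The choice $t=r^{3/\beta}$ in $(C_\theta)$ forces $\theta\le4\beta/(6+\beta)$.

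For $\beta=1$ the best order in (4.1) is thus exactly $11/7$. For $\beta=2$ the order is $2$, although the switching function has a critical zero.

## 5. Generic quadratic convergence.

In this section Assumption 2.1 holds, and all data except $z_d$ are fixed. A stationary point is *regular* if it is transversal and nondegenerate. A subset of $\mathbf L^p(\Omega)$ is *negligible* if it is meager and is a null set for every Gaussian measure with full support.

We begin with a lemma of Sard type for Lipschitz perturbations of the Stokes system.

**Lemma 5.1.** *Let $N:\mathcal C\to\mathbf L^p(\Omega)$ be Lipschitz, let $\Omega_0\subset\Omega$ be compact, and let $Z$ be a dense subspace of $\mathbf L^p(\Omega)$. There is a finite-dimensional subspace $E\ne\{0\}$ of $Z$ such that, for every $z_0\in\mathbf L^p(\Omega)$ and Lebesgue almost every $z\in z_0+E$, all solutions $\zeta\in\mathcal C$ of*
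$$\zeta+TN(\zeta)=\hat y+Tz\tag{5.1}$$
*have the following properties.*

(i) *None of the functions $\zeta_i-b_i$, $a_i-\zeta_i$ formed with a finite bound has a critical zero in $\Omega_0$.*

(ii) *If $N$ is Fréchet differentiable at $\zeta$, then $I+TN'(\zeta)$ is injective.*

*Proof. Step 1: reduction to finite dimensions.* Let $\Pi_n$ be the averaging operator over the dyadic cubes of side $2^{-n}$, intersected with $\Omega$. The adjoints $\Pi_n^*$ converge strongly to the identity, and $T:\mathbf L^p\to\mathcal C$ is compact. Hence $\|T(I-\Pi_n)\|_{\mathcal L(\mathbf L^p,\mathcal C)}\to0$.

Approximating a basis of the range of $\Pi_n$ by elements of $Z$, we find for any $\delta>0$ a finite-dimensional subspace $E\neq\{0\}$ of $Z$ and a bounded linear map $\Pi:\mathbf L^p\to E$ such that $T_1=T(I-\Pi)$ has norm at most $\delta$. We require $\delta\operatorname{Lip}(N)\le\frac12$ and will decrease $\delta$ once more in Step 2.

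By the contraction principle, for each $s\in E$ there is exactly one $\zeta(s)\in\mathcal C$ with
$$\zeta(s)+T_1N(\zeta(s))=\hat y+Tz_0+Ts.\tag{5.2}$$
It satisfies $\|\zeta(s)-\zeta(\tilde s)\|_{\mathcal C}\le2\|T(s-\tilde s)\|_{\mathcal C}$. By (5.2), $\zeta(s)$ is bounded in $\mathbf W^{2,p}$ for bounded $s$. Define the Lipschitz map
$$G:E\to E,\qquad G(s)=s+\Pi N(\zeta(s)).$$
If $\zeta$ solves (5.1) with $z\in z_0+E$, then $s=z-z_0-\Pi N(\zeta)$ satisfies $\zeta=\zeta(s)$ and $z=z_0+G(s)$. It suffices to show that $G$ maps the set of $s$ for which (i) or (ii) fails onto a null set.

*Step 2: property* (i). Fix one finite bound, in component $i$, and let $\sigma_s$ be the corresponding function formed with $\zeta(s)$. The set $\mathcal B$ of all $s$ for which $\sigma_s$ has a critical zero in $\Omega_0$ is closed.

Choose $j\ne i$ and $\rho\in C_c^\infty(\Omega)$ with $\rho=1$ near $\Omega_0$. For an affine function $\ell$, let $\tilde\ell$ be its primitive in $x_j$ that vanishes at $x_j=0$. Put
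$$w_\ell=\partial_j(\rho\tilde\ell)\,\mathbf e_i-\partial_i(\rho\tilde\ell)\,\mathbf e_j,\qquad f_\ell=-\nu\Delta w_\ell,\qquad s_\ell=\Pi f_\ell .$$
These depend linearly on $\ell\in\mathbb R^{d+1}$. We have $(w_\ell)_i=\ell$ near $\Omega_0$ and $Ts_\ell=w_\ell-T_1f_\ell$. By (5.2),
$$\|\zeta(s+s_\ell)-\zeta(s+s_{\ell'})-w_{\ell-\ell'}\|_{\mathcal C}\le C\delta|\ell-\ell'|,$$
with $C$ independent of $\delta$, $\Pi$, $s$ and $z_0$. Fix $\delta$ small enough. Then there is $c_0>0$ such that, for all $s\in E$ and $x\in\Omega_0$, the map
$$\mathcal J_x(\ell)=\big(\sigma_{s+s_\ell}(x),\nabla\sigma_{s+s_\ell}(x)\big)\in\mathbb R^{d+1}$$
satisfies $|\mathcal J_x(\ell)-\mathcal J_x(\ell')|\ge c_0|\ell-\ell'|$. Taking preimages under $\mathcal J_x$ therefore increases measure by at most a fixed factor.

Fix $s$ and let $\ell$ range over a bounded set. The functions $\sigma_{s+s_\ell}$ are then bounded in $C^{1,\beta}(\bar\Omega)$, where $\beta=1-d/p>\frac12$. For small $r$, cover $\Omega_0$ by $O(r^{-d})$ balls $B_r(x)\subset\Omega$ with $x\in\Omega_0$. If $\sigma_{s+s_\ell}$ has a critical zero in $B_r(x)$, then
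$$|\sigma_{s+s_\ell}(x)|\le Cr^{1+\beta},\qquad|\nabla\sigma_{s+s_\ell}(x)|\le Cr^\beta .$$
So the set of those $\ell$ with $s+s_\ell\in\mathcal B$ has measure $O(r^{1+(d+1)\beta-d})$. The exponent is positive, hence this set is null.

This holds for every $s$. Fubini's theorem in $(s,\ell)$ and translation invariance show that $\mathcal B$ is null in $E$. Since $G$ is Lipschitz, $G(\mathcal B)$ is null.

*Step 3: property* (ii). Suppose that $N$ is differentiable at $\zeta(s)$, with derivative $N'$. By (5.2) and the Lipschitz continuity of $\zeta(\cdot)$, this map is differentiable at $s$, with $\zeta'(s)=(I+T_1N')^{-1}T$. Hence $G$ is differentiable at $s$.

Let $k\ne0$ satisfy $k+TN'k=0$, and put $s_1=-\Pi N'k$. Then $(I+T_1N')k=Ts_1$, so $k=\zeta'(s)s_1$ and $s_1\ne0$. Moreover $G'(s)s_1=s_1+\Pi N'k=0$. Thus $\det G'(s)=0$. By the area formula for Lipschitz maps [9, Section 3.3], the image of the set of such points is null. ∎

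**Theorem 5.2.** *Let Assumption 2.1 hold and let $\nu,\alpha,\varepsilon>0$ be arbitrary. For all $z_d\in\mathbf L^p(\Omega)$ outside a negligible set, every stationary point is regular. For these $z_d$, Algorithm 3.1 converges locally q-quadratically in $X$ at every stationary point.*

*Proof.* Let $\mathcal S\subset\mathcal C\times\mathcal C$ be the set of points that are stationary for some $z_d\in\mathbf L^p(\Omega)$. Fix $\bar\xi=(\bar y,\bar\lambda)\in\mathcal S$, and choose $\delta$ with $a<\bar\psi<b$ on $\bar\omega_\delta$. We reduce the optimality system near $\bar\xi$ to the form (5.1).

*Step 1: correction of the linearized state operator.* The operator $\Lambda=A_{\bar y}+\frac1\varepsilon$ is Fredholm of index zero, but may be singular. Let $\mathcal D$ be the space of solenoidal fields in $\mathbf C_c^\infty(\omega_\delta)$. If $\eta\in V$ annihilates $\operatorname{ran}\Lambda+\mathcal D$, then $\Lambda^*\eta=0$ and $\operatorname{curl}\eta=0$ in $\omega_\delta$, so $\eta=0$ by Lemma 2.2. Since $\operatorname{ran}\Lambda$ is closed and of finite codimension, it has a complement $\mathcal D_0\subset\mathcal D$ in $V'$.

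Let $K$ be the $\mathbf L^2$-orthogonal projection onto $\ker\Lambda$, followed by an isomorphism onto $\mathcal D_0$. Then $\Lambda+K:V\to V'$ is bijective.

*Step 2: elimination of the state.* Introduce the variable
$$\zeta=\psi+\varepsilon K(y-\bar y).$$
It agrees with $\psi$ near the compact set $\Omega_0=\Omega\setminus\omega_\delta$. For $\xi$ near $\bar\xi$ in $\mathcal C\times\mathcal C$, both $\zeta$ and $\psi$ lie strictly between the bounds on $\bar\omega_\delta$. Hence $P\zeta=P\psi+\varepsilon K(y-\bar y)$. For such $\xi$ in $X_g$, a direct computation gives
$$
TF_1(\xi)=\mathcal E(y)-\tfrac1\varepsilon TP\zeta,\qquad
T\big(F_1+\tfrac\varepsilon\alpha F_2\big)(\xi)=\zeta+TN_0(\xi)-\hat y-\tfrac\varepsilon\alpha Tz_d,\tag{5.3}
$$
where
$$
\begin{aligned}
\mathcal E(y)&=y-\hat y+T\big[(y\cdot\nabla)y+\tfrac1\varepsilon y+K(y-\bar y)\big],\\
N_0(\xi)&=(y\cdot\nabla)y-\tfrac1\alpha\lambda+\tfrac2\varepsilon Q\psi+\tfrac\varepsilon\alpha\big[y-(y\cdot\nabla)\lambda+(\nabla y)^T\lambda\big]+\varepsilon\nu\Delta K(y-\bar y).
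\end{aligned}
$$
The map $\mathcal E:\mathcal C\to\mathcal C$ is smooth, and $\mathcal E'(\bar y)$ is a compact perturbation of the identity. An element $w$ of its kernel lies in $W$ and satisfies $(\Lambda+K)w=0$, so it is zero. Thus $\mathcal E$ is a diffeomorphism near $\bar y$.

For $\zeta$ near $\bar\psi$ in $\mathcal C$, define $\Xi(\zeta)=(y,\lambda)$ by
$$y=\mathcal E^{-1}\big(\tfrac1\varepsilon TP\zeta\big),\qquad\lambda=\tfrac\alpha\varepsilon\big(\zeta-y-\varepsilon K(y-\bar y)\big).$$
Then $N=N_0\circ\Xi$ is Lipschitz from a closed ball around $\bar\psi$ into $\mathbf L^p$. Composing with the radial retraction onto this ball extends $N$ to a Lipschitz map on $\mathcal C$.

Choose a closed ball $\mathcal U$ around $\bar\xi$ in $\mathcal C\times\mathcal C$ so small that the above applies and $\zeta$ stays in the interior of the first ball. By (5.3), every stationary point $\xi\in\mathcal U$ equals $\Xi(\zeta)$, and $\zeta$ solves (5.1) with $z=\frac\varepsilon\alpha z_d$.

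*Step 3: properties* (i) *and* (ii) *imply regularity.* Suppose that this $\zeta$ has both properties of Lemma 5.1. By (i), $\xi$ is transversal, so $\psi$ and $\zeta$ meet the bounds only on null sets.

At such functions $P,Q:\mathcal C\to\mathbf L^p$ are Fréchet differentiable. Indeed, for an increment $e$, the remainder is bounded by $C\|e\|_{L^\infty}$ and is supported in the sets $\{|\sigma|\le\|e\|_{L^\infty}\}$, whose measure tends to zero. Hence $\Xi$ and $N$ are differentiable at $\zeta$. The derivative of $F$ at $\xi$ in directions from $W\times W$ is $L(\xi,\chi(\xi))$.

Let $(w,\eta)$ belong to the kernel of this operator. Then $(w,\eta)\in W\times W$. Put $k=w+\frac\varepsilon\alpha\eta+\varepsilon Kw$, and differentiate (5.3) in the direction $(w,\eta)$. The first identity gives $(w,\eta)=\Xi'(\zeta)k$. The second then gives $k+TN'(\zeta)k=0$. By (ii), $k=0$, so $(w,\eta)=0$. Thus $\xi$ is regular.

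*Step 4: size of the exceptional set.* Let $\mathcal Z$ be the set of $z_d$ that have a non-regular stationary point in $\mathcal U$.

This set is closed. Indeed, let $z_n\to z$ with non-regular stationary points $\xi_n\in\mathcal U$. They are bounded in $\mathbf W^{2,p}$, so a subsequence converges in $\mathcal C\times\mathcal C$ to a stationary point $\xi\in\mathcal U$ for $z$. If $\xi$ were regular, then for large $n$ the point $\xi_n$ would be transversal, and $L(\xi_n,\chi(\xi_n))$ would be invertible by Theorem 3.4. This contradicts the choice of $\xi_n$.

By Lemma 5.1 and Step 3, every dense subspace $Z$ contains a finite-dimensional $E$ such that $\mathcal Z$ meets each translate of $E$ in a null set. In particular, $\mathcal Z$ is nowhere dense.

Let $\mathfrak g$ be a Gaussian measure with full support. Its Cameron-Martin space is dense, and translations by its elements preserve $\mathfrak g$-null sets [3, Sections 2.4 and 3.6]. Take this space as $Z$. Fubini's theorem gives $\int_E\mathfrak g(\mathcal Z-s)\,ds=0$, and therefore $\mathfrak g(\mathcal Z)=0$.

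Finally, $\mathcal S$ is a separable metric space, so countably many balls $\mathcal U$ cover it. The union of the corresponding sets $\mathcal Z$ is negligible. The last assertion follows from Corollary 4.4. ∎

## 6. Global convergence for small $\varepsilon$.

Theorem 5.2 does not assert that stationary points exist, and the convergence it provides is local. We now address both points for small $\varepsilon$. Throughout this section, Assumption 2.1 holds and all bounds are finite. Let $\mathcal V=\{v\in\mathbf L^2(\Omega):a\le v\le b\}$.

**Lemma 6.1.** *There is $\varepsilon_0>0$, depending only on $\Omega,p,\nu,g,a,b$, such that the following holds for each fixed $\varepsilon\le\varepsilon_0$. For every $v\in\mathcal V$, the state equation with $u=(v-y)/\varepsilon$ has exactly one solution $y=y(v)\in\hat y+V$. These solutions are bounded in $\mathbf W^{2,p}(\Omega)$, and*
$$\big\langle(A_{y(v)}+\tfrac1\varepsilon)w,w\big\rangle\ge\tfrac\nu2\|w\|_V^2,\qquad\|y(\tilde v)-y(v)\|_V\le C\|\tilde v-v\|\tag{6.1}$$
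*for all $w\in V$ and $v,\tilde v\in\mathcal V$.*

*Proof.* Let $w=T_\varepsilon f\in W$ solve $-\varepsilon\nu\Delta w+w+\nabla\pi=f$. The Stokes resolvent estimate [11] states that
$$\|w\|_{L^p}+\varepsilon\|w\|_{W^{2,p}}\le C\|f\|_{L^p},$$
with $C$ independent of $\varepsilon\le1$. By the Gagliardo-Nirenberg inequalities,
$$\|\nabla w\|_{L^p}\le C\varepsilon^{-1/2}\|f\|_{L^p},\qquad\|w\|_{L^\infty}\le C\varepsilon^{-d/(2p)}\|f\|_{L^p}.$$
The field $y=\hat y+T_\varepsilon f$ solves the state equation if
$$f=v-\hat y-\varepsilon(y\cdot\nabla)y .$$
On the ball of $\mathbf L^p$ with radius $1+\sup_{v\in\mathcal V}\|v-\hat y\|_{L^p}$, both the norm and the Lipschitz constant of the last term are $O(\varepsilon^{(1-d/p)/2})$. For small $\varepsilon$, the contraction principle yields a solution, which is bounded in $\mathbf W^{2,p}$ uniformly in $v$. After decreasing $\varepsilon_0$, it satisfies $\varepsilon\|y\|_{L^\infty}^2\le C\varepsilon^{1-d/p}\le2\nu$. Consequently
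$$|c(w,y,w)|=|c(w,w,y)|\le\tfrac\nu2\|w\|_V^2+\tfrac1\varepsilon\|w\|^2\quad\text{for all }w\in V,$$
which is the first inequality in (6.1).

If $\tilde y$ is any weak solution for $\tilde v$, then $w=\tilde y-y$ satisfies
$$(A_y+\tfrac1\varepsilon)w+c(w,w,\cdot)=\tfrac1\varepsilon(\tilde v-v).$$
Testing with $w$ gives the second inequality, and with it uniqueness. ∎

From now on $\varepsilon\le\varepsilon_0$ is fixed. The feasible pairs of (1.1) are exactly $(y(v),u(v))$, $v\in\mathcal V$, where $u(v)=(v-y(v))/\varepsilon$. By (6.1), the second line of (2.1) determines $\lambda(v)$ and $\mu(v)$ uniquely. The points $\xi(v)=(y(v),\lambda(v))$ are bounded in $\mathbf W^{2,p}\times\mathbf W^{2,p}$, uniformly for $v\in\mathcal V$ and bounded $z_d$. Set
$$j(v)=J(y(v),u(v)),\qquad r(v)=P\psi(v)-v .$$
Since $\mu(v)=\frac\alpha{\varepsilon^2}(\psi(v)-v)$ and $P$ is a projection onto $\mathcal V$,
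$$F(\xi(v))=-\big(\tfrac1\varepsilon r(v),\tfrac\alpha{\varepsilon^2}r(v)\big),\qquad(\mu(v),r(v))\ge\tfrac\alpha{\varepsilon^2}\|r(v)\|^2.\tag{6.2}$$

Let $w=y(\tilde v)-y(v)$ and $h=u(\tilde v)-u(v)$. Testing the difference of the state equations with $\lambda(v)$, and the adjoint equation with $w$, gives
$$j(\tilde v)-j(v)=-(\mu(v),\tilde v-v)+\tfrac12\|w\|^2+\tfrac\alpha2\|h\|^2+c(w,w,\lambda(v)).$$
With (6.1) and (6.2), it follows that
$$j(v+\tau r(v))\le j(v)-\tau\big(\tfrac\alpha{\varepsilon^2}-C\tau\big)\|r(v)\|^2\quad\text{for all }v\in\mathcal V,\ 0\le\tau\le1.\tag{6.3}$$
This allows us to combine Newton's method with a standard Armijo descent step.

**Algorithm 6.2.**

1. *Choose $v^0\in\mathcal V$ and set $k=0$.*
2. *Run Algorithm 3.1 from $\xi^0=\xi(v^k)$. Abort the run as soon as $L(\xi^n,\chi^n)$ is not invertible, or $n\ge1$ and $\|\xi^{n+1}-\xi^n\|_X>\frac12\|\xi^n-\xi^{n-1}\|_X$.*
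3. *After an abort, take the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with*
$$j(v^k+\tau r(v^k))\le j(v^k)-\tfrac{\alpha\tau}{2\varepsilon^2}\|r(v^k)\|^2 .$$
*Set $v^{k+1}=v^k+\tau r(v^k)$, increase $k$, and return to step 2.*

**Theorem 6.3.** *Let Assumption 2.1 hold with finite bounds, let $\nu,\alpha>0$ be arbitrary, and let $\varepsilon\le\varepsilon_0$. Then (1.1) has a global solution, and every local solution corresponds to a stationary point. There is an open dense set $\mathcal O\subset\mathbf L^p(\Omega)$ with negligible complement such that, for $z_d\in\mathcal O$:*

(i) *there are finitely many stationary points, and Algorithm 3.1 has order $2$ at each of them;*

(ii) *for every $v^0\in\mathcal V$, Algorithm 6.2 executes step 3 only finitely often, and its last run converges q-quadratically in $X$ to a stationary point.*

*Proof.* The set $\mathcal V$ is nonempty and weakly compact, and the states $y(v)$ are relatively compact in $\mathcal C$. So a global solution exists by the direct method. At a local solution, (6.3) forces $r(v)=0$, and then $F(\xi(v))=0$ by (6.2).

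Let $\mathcal O$ be the set of $z_d$ for which all stationary points are regular. By Theorem 5.2 its complement is negligible, so $\mathcal O$ is dense. Every stationary point equals $\xi(v)$ with $v=P\psi$. Stationary points are thus bounded in $\mathbf W^{2,p}$ for bounded $z_d$. The closedness argument in Step 4 of the proof of Theorem 5.2 now applies without localization and shows that $\mathcal O$ is open.

Let $z_d\in\mathcal O$. The stationary points form a compact subset of $X_g$. Each is isolated by Theorem 3.4, because any nearby stationary point is a fixed point of the Newton step. Together with Corollary 4.4, this proves (i).

Suppose that step 3 is executed infinitely often. By (6.3) the step sizes are bounded away from zero. Since $j\ge0$, we get $r(v^k)\to0$. By compactness and (6.2), a subsequence of $\xi(v^k)$ converges in $X_g$ to a stationary point $\xi^*$.

A run started close enough to $\xi^*$ has invertible Newton operators and satisfies $\|\xi^{n+1}-\xi^*\|_X\le\frac14\|\xi^n-\xi^*\|_X$. Hence
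$$\|\xi^{n+1}-\xi^n\|_X\le\tfrac54\|\xi^n-\xi^*\|_X\le\tfrac5{12}\|\xi^n-\xi^{n-1}\|_X .$$
Such a run is never aborted, a contradiction.

So there is a last run. Its increments decay geometrically, and therefore it converges. The limit is stationary, because $F$ is continuous and $F(\xi^n)=-L(\xi^n,\chi^n)(\xi^{n+1}-\xi^n)\to0$. By (i), the convergence is q-quadratic. ∎

**Remark 6.4.** The limit in Theorem 6.3(ii) is a stationary point, and we do not claim that it is a minimizer. The convergence constants and neighborhoods in this paper depend on $\nu$, $\alpha$ and $\varepsilon$. No uniformity as $\varepsilon\to0$ is asserted.

## REFERENCES

[1] D. R. Adams and L. I. Hedberg: *Function Spaces and Potential Theory*, Springer, 1996.

[2] N. Aronszajn: A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, *J. Math. Pures Appl.*, Vol. 36, 235-249, 1957.

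[3] V. I. Bogachev: *Gaussian Measures*, American Mathematical Society, 1998.

[4] J. F. Bonnans and E. Casas: Optimal control of semilinear multistate systems with state constraints, *SIAM J. Control Optim.*, Vol. 27, 446-455, 1989.

[5] E. Casas: Superlinear convergence of a semismooth Newton method for some optimization problems with applications to control theory, *SIAM J. Optim.*, Vol. 34, 2024.

[6] E. Casas and M. Mateos: Quadratic convergence of an SQP method for some optimization problems with applications to control theory, arXiv:2505.22750, 2025.

[7] J. C. de los Reyes and K. Kunisch: A semi-smooth Newton method for regularized state-constrained optimal control of the Navier-Stokes equations, *Computing*, Vol. 78, 287-309, 2006.

[8] J. C. de los Reyes and F. Tröltzsch: Optimal control of the stationary Navier-Stokes equations with mixed control-state constraints, *SIAM J. Control Optim.*, Vol. 46, 604-629, 2007.

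[9] L. C. Evans and R. F. Gariepy: *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[10] C. Fabre and G. Lebeau: Prolongement unique des solutions de l'équation de Stokes, *Comm. Partial Differential Equations*, Vol. 21, 573-596, 1996.

[11] R. Farwig and H. Sohr: Generalized resolvent estimates for the Stokes system in bounded and unbounded domains, *J. Math. Soc. Japan*, Vol. 46, 607-643, 1994.

[12] C. Foias and R. Temam: Structure of the set of stationary solutions of the Navier-Stokes equations, *Comm. Pure Appl. Math.*, Vol. 30, 149-164, 1977.

[13] M. Hintermüller, K. Ito and K. Kunisch: The primal-dual active set strategy as a semismooth Newton method, *SIAM J. Optim.*, Vol. 13, 865-888, 2003.

[14] M. Hintermüller, F. Tröltzsch and I. Yousept: Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems, *Numer. Math.*, Vol. 108, 571-603, 2008.

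[15] M. Hinze and M. Vierling: Variational discretization and semi-smooth Newton methods; implementation, convergence and globalization in pde constrained optimization with control constraints, arXiv:0912.0488, 2009.

[16] C.-L. Lin, G. Uhlmann and J.-N. Wang: Optimal three-ball inequalities and quantitative uniqueness for the Stokes system, *Discrete Contin. Dyn. Syst.*, Vol. 28, 1273-1290, 2010.

[17] V. Maz'ya: *Sobolev Spaces*, second edition, Springer, 2011.

[18] S. Smale: An infinite dimensional version of Sard's theorem, *Amer. J. Math.*, Vol. 87, 861-866, 1965.

[19] R. Temam: *Navier-Stokes Equations: Theory and Numerical Analysis*, North-Holland, 1979.

[20] M. Ulbrich: Semismooth Newton methods for operator equations in function spaces, *SIAM J. Optim.*, Vol. 13, 805-841, 2003.

[21] B. Vexler: Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641, 2026.

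[22] D. Wachsmuth: A globalized inexact semismooth Newton method for strongly convex optimal control problems, arXiv:2503.21612, 2025.

[23] D. Wachsmuth and G. Wachsmuth: Continuous differentiability of the signum function and Newton's method for bang-bang control, arXiv:2509.24829, 2025.
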